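# Optimal Dimension-Free Rates for Convex Empirical Risk Minimization in Any Order, with Application to Hyperparameter Stability

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

Stochastic gradient descent (SGD) owes its speed to randomness. On an average of $n$ convex, Lipschitz losses, $T$ uniformly sampled subgradients give expected error $O(1/\sqrt T)$, regardless of $n$. If the examples instead arrive in a fixed order, or in one chosen by a curriculum, the standard guarantee falls to $O(\sqrt{n/T})$, which is no better than full-batch descent. How much of the speed survives if the sampling cannot be trusted to be random, or if the output must be insensitive to it?

Both questions arise from the work of London [9, 10], who treated the index sequence as a *hyperparameter* and proved PAC-Bayesian generalization bounds for data-dependent sampling. His analysis requires *hyperparameter stability*, which he established at rate $O(1/T)$ for smooth, strongly convex losses and left open for other convex losses. It also does not say how well the empirical risk is minimized under a data-dependent sampler. The optimization literature has a related gap. To reach error $\alpha$, the incremental method of Nedić and Bertsekas [13] uses $O(n/\alpha^2)$ subgradients. Woodworth and Srebro [19] showed that deterministic methods need $\Omega(n/\alpha)$ queries, but their matching algorithm requires a proximal oracle. To our knowledge, $O(n/\alpha^2)$ has remained the best dimension-free deterministic bound with subgradients alone.

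We prove three main results, all for convex losses on a Euclidean ball. The upper bounds hold in every dimension, and the lower bounds in dimension polynomial in $T$.

1. For Lipschitz losses, a variant of SGD has error $O(n/T+1/\sqrt T)$ under *every* schedule that visits each example once per epoch. It stores $O(n)$ vectors. The deterministic subgradient complexity of finite sums is therefore $\Theta(n/\alpha+1/\alpha^2)$.
2. For smooth losses, a second algorithm has expected error $\tilde O\big((n/T)^2\min\{1,\,1/n+\mathrm{KL}/T\}\big)$ under every sampling distribution, where KL is the divergence from uniform sampling. For $\mathrm{KL}\ge 9T/n$, this is optimal up to logarithmic factors.
3. For Lipschitz losses, large $n$ and $T\ge n$, the best error of any $O(1/T)$-hyperparameter stable algorithm is $\Theta(n/T+1/\sqrt T)$. We also find the optimal error for smooth losses when $T\le n^2$. In both cases, this degree of stability forfeits the entire advantage of randomization.

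For strongly convex losses, the first result also yields a high-probability generalization bound for all data-dependent orders, with no smoothness assumption and no divergence term.

## 2 Preliminaries

Let $\mathcal H\triangleq\{w\in\mathbb R^d:\|w\|\le B\}$, and let $\Pi_{\mathcal W}$ denote Euclidean projection onto a set $\mathcal W$. Each example, $z\in\mathcal Z$, defines a convex loss, $L(\cdot,z):\mathcal H\to[0,M]$, and a choice of subgradients, $\nabla L(\cdot,z)$. The loss is *$\lambda$-Lipschitz* if these subgradients have norm at most $\lambda$. It is *$\sigma$-smooth* if it extends to a convex function on $\mathbb R^d$ whose gradient is $\sigma$-Lipschitz, in which case $\nabla L$ is that gradient. We write $\sigma=\infty$ when smoothness is not assumed. Given a dataset, $S\triangleq(z_1,\dots,z_n)$, let $f_i\triangleq L(\cdot,z_i)$, and let $F\triangleq\frac1n\sum_i f_i$ denote the empirical risk.

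A *query* is a pair, $(i,w)\in\{1,\dots,n\}\times\mathcal H$, whose answer is $(f_i(w),\nabla f_i(w))$. A *$T$-query algorithm*, $\mathcal A$, receives hyperparameters, $\theta\in\Theta$, makes at most $T$ queries, and returns $\mathcal A(S,\theta)\in\mathcal H$. Its queries and output may be any measurable functions of $\theta$ and the earlier answers. As in [9], all randomness resides in $\theta$. The *optimization error* and *generalization error* are

$$E(S,\theta)\triangleq F(\mathcal A(S,\theta))-\min_{\mathcal H}F,\qquad G(S,\theta)\triangleq\mathop{\mathbb E}_{z\sim\mathbb D}[L(\mathcal A(S,\theta),z)]-F(\mathcal A(S,\theta)),$$

where $\mathbb D$ is the data distribution. For a distribution, $\mathbb Q$, on $\Theta$, we write $E(S,\mathbb Q)$ and $G(S,\mathbb Q)$ for the expectations over $\theta\sim\mathbb Q$. The symbol $C$ denotes an absolute constant.

**Relationship to Deterministic Optimization** An algorithm is designed for a *prior*, $\mathbb P$, such as uniform sampling, but may be run with a data-dependent *posterior*, $\mathbb Q$. A bound for $\mathbb Q=\mathbb P$ is an ordinary randomized guarantee. A bound that is the same for all $\mathbb Q$ covers point masses, so it is a deterministic guarantee. The divergence $D_{\rm KL}(\mathbb Q\|\mathbb P)$ interpolates between the two.

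## 3 Optimization Bounds

### 3.1 A Bound for Every Order

Let $T=nK$, and let $\theta=(i_1,\dots,i_T)$ consist of $K$ *epochs*, each a permutation of $\{1,\dots,n\}$. Our algorithm, *relay SGD*, keeps a center, $c_k$, and one correction vector per example, $u_k\triangleq(u_{k,1},\dots,u_{k,n})$. It takes a closed convex set, $\mathcal W\subseteq\mathcal H$, that lies within distance $r$ of a starting point, $c_1\in\mathcal W$. By default, $\mathcal W=\mathcal H$, $c_1=0$ and $r=B$.

Set $\mu\triangleq\lambda/r$, $\eta\triangleq r/(4\lambda\sqrt T)$, $w_1\triangleq c_1$ and $u_1\triangleq0$. For each step $t$ in epoch $k$, update

$$w_{t+1}\triangleq\Pi_{\mathcal W}(w_t-\eta p_t),\qquad p_t\triangleq\nabla f_{i_t}(w_t)-u_{k,i_t}+\mu(w_t-c_k).\tag{1}$$

Let $w_{k,i}$ be the point at which example $i$ was queried in epoch $k$. When the epoch ends, set

$$c_{k+1}\triangleq\frac1n\sum_{i=1}^nw_{k,i},\qquad e_k\triangleq(w_{k,i}-c_{k+1})_{i=1}^n,\qquad u_{k+1}\triangleq\Pi_{\mathcal U}(u_k-\mu e_k),\tag{2}$$

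where $\mathcal U$ is the ball of radius $\lambda\sqrt n$ about the origin of $\mathbb R^{nd}$. The output is $\bar w\triangleq\frac1T\sum_{t=1}^Tw_t$. Each step costs one query, one projection and $O(d)$ amortized arithmetic.

**Theorem 1.** *Suppose the losses are convex and $\lambda$-Lipschitz. Then, for every dataset and every sequence of $K$ permutations, relay SGD satisfies*

$$F(\bar w)-\min_{\mathcal W}F\le\lambda r\left(\frac nT+\frac4{\sqrt T}\right).\tag{3}$$

Appendix A.1 contains the proof. The bound holds along every path, so each index may be chosen after inspecting the data and the current iterate. After $n$ epochs, the worst order attains the rate of uniformly sampled SGD. After roughly $\sqrt n$ epochs, Equation 3 already improves on the $O(n^{-1/4}K^{-1/2})$ expected error bound that Koren et al. [6] proved for SGD with *random* reshuffling. An index sequence with repetitions can also be used: divide it into stretches that each cover the dataset, skip repeats within a stretch, and count the stretches as epochs.

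Equation 2 is the center and multiplier update of consensus ADMM [3], with an added projection, and our proof borrows from the ergodic analysis of that method [5]. Replacing a proximal step by subgradient steps is also a known idea [7, 16]. In the sliding method of Lan et al. [7], however, each component has its own iterate and needs $O(1/\alpha^2)$ subgradients. Relay SGD passes *one* iterate from example to example. This works because the analysis compares all $n$ local problems with the same point, so the $1/\alpha^2$ cost is paid only once.

A standard restarting scheme extends the result to strongly convex losses (Appendix A.2).

**Theorem 2.** *Suppose the losses are $\gamma$-strongly convex and $\lambda$-Lipschitz, and let $\hat w_S$ minimize $F$ on $\mathcal H$. For any $\epsilon\in(0,1)$, restarted relay SGD makes $O(n/\epsilon+1/\epsilon^2)$ queries and satisfies, for every dataset and every sequence of permutations,*

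$$\|\mathcal A(S,\theta)-\hat w_S\|\le\frac{\epsilon\lambda}{\gamma},\qquad E(S,\theta)\le\frac{\epsilon^2\lambda^2}{2\gamma}.$$

### 3.2 A PAC-Bayesian View

Theorem 1 treats all posteriors alike. For smooth losses, we can charge each posterior according to its divergence.

**Theorem 3.** *Suppose the losses are convex and $\sigma$-smooth, and $n\ge2$. For each $K\ge1$, there is an algorithm that makes $O(Kn\ln^3n)$ queries, whose hyperparameters are a sequence of example indices, with the following property. If $\mathbb P$ is uniform, then every dataset and every posterior satisfy*

$$E(S,\mathbb Q)\le\frac{10\sigma B^2}{K^2}\min\left\{1,\ \frac{K+D_{\rm KL}(\mathbb Q\|\mathbb P)}{nK}\right\}.\tag{4}$$

The algorithm, given in Appendix A.3, places a variance-reduced solver [21] inside an accelerated proximal method [8, 12]. At each iteration, it takes the longest step that a full gradient certifies. It does not need to know the divergence.

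Up to logarithmic factors, the two extremes of Equation 4 are the known randomized and deterministic rates, $\sigma B^2n/T^2$ and $\sigma B^2n^2/T^2$ [19]. Conditioning $\mathbb P$ on a failure event shows that the bound also holds for $E(S,\theta)$ with probability $1-\delta$, with $\ln\frac1\delta$ in place of the divergence. The number of queries thus grows only as the cube root of $\ln\frac1\delta$.

### 3.3 A Lower Bound

The next theorem, proven in Appendix A.5, applies to arbitrary adaptive algorithms.

**Theorem 4.** *Let $4\le n\le T$, $\sigma\in(0,\infty]$ and $d\ge CT^4$, and let $1\le h\le n/4$ be an integer. For any $T$-query algorithm and any prior, there are a dataset of convex, $\lambda$-Lipschitz, $\sigma$-smooth losses and a posterior such that*

$$D_{\rm KL}(\mathbb Q\|\mathbb P)\le\frac{9hT}{n},\qquad E(S,\mathbb Q)\ge\frac hn\min\left\{\frac{\lambda Bn}{16T},\ \frac{\sigma B^2n^2}{4096T^2}\right\}.$$

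When $\lambda\ge\sigma Bn/T$, this matches Theorem 3 up to logarithmic factors for every divergence budget of at least $9T/n$.

Taking $h=\lfloor n/4\rfloor$ and $\sigma=\infty$ recovers the $\Omega(\lambda Bn/T)$ deterministic bound of [19]. Further, in dimension polynomial in $T$, every randomized $T$-query algorithm has expected error $\Omega(\lambda B/\sqrt T)$ on some single convex, $\lambda$-Lipschitz function [20]. Both terms of Theorem 1 are therefore necessary. For $n\ge4$ and $\alpha/(\lambda B)$ below an absolute constant, the dimension-free deterministic query complexity is

$$\Theta\left(\frac{n\lambda B}{\alpha}+\frac{\lambda^2B^2}{\alpha^2}\right).$$

## 4 Stability and Risk Bounds

We now allow any product space, $\Theta=\prod_{j=1}^N\Theta_j$, with a product prior. For SGD, $N=T$.

**Definition 1** (Hyperparameter Stability [9])**.** An algorithm is $\beta_\Theta$-uniformly stable if, for all $S\in\mathcal Z^n$, all $z\in\mathcal Z$, and all $\theta,\theta'$ that differ in one coordinate,

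$$|L(\mathcal A(S,\theta),z)-L(\mathcal A(S,\theta'),z)|\le\beta_\Theta.$$

The bounds in [9] depend on this coefficient through $N\beta_\Theta^2$. Accordingly, we call a $T$-query algorithm *$\Gamma$-stable* if $\beta_\Theta\le\Gamma\lambda B/\sqrt{NT}$. When $N=T$ and $\Gamma$ is constant, this is London's condition, $\beta_\Theta=O(1/T)$.

### 4.1 When Stability is Attainable

In this subsection, $\mathcal Z$ indexes all convex, $\lambda$-Lipschitz, $\sigma$-smooth losses with values in $[0,2\lambda B]$. A deterministic algorithm is trivially stable, so what matters is whether a stable algorithm can keep any of the speed of SGD. Ahn et al. [1] proved lower bounds on reproducibility when noise is imposed by the oracle. Here the oracle is exact, and the algorithm decides whether to sample at all.

**Theorem 5.** *Let $\Gamma\ge1$, $136\Gamma^2\le n\le T$, $\sigma\in(0,\infty]$ and $d\ge CT^4$. For any $\Gamma$-stable, $T$-query algorithm with a product prior, there is a dataset such that*

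$$E(S,\mathbb P)\ge\frac{1}{2^{22}\Gamma^2}\min\left\{\frac{\lambda Bn}{T},\ \frac{\sigma B^2n^2}{T^2}\right\}.$$

Unlike Theorem 4, this bounds the error under the algorithm's *own* sampling distribution. The reason is that stability prevents a rare, unlucky run from differing much from a typical one. The proof is in Appendix A.6.

For matching upper bounds, run relay SGD in a fixed order for $\lfloor T/n\rfloor$ epochs, or run full-batch accelerated descent, whose error after $K$ steps is $O(\sigma B^2/K^2)$ [14]. Both have $\beta_\Theta=0$. Together with the $\Omega(\lambda B/\sqrt T)$ bound of [20], this gives the following.

**Corollary 1.** *Fix $\Gamma\ge1$. Let $136\Gamma^2\le n\le T$, and let $d$ exceed a sufficiently large polynomial in $T$. Up to constants that depend on $\Gamma$, the minimax value of $E(S,\mathbb P)$ over $\Gamma$-stable, $T$-query algorithms is*

$$\lambda B\left(\frac nT+\frac1{\sqrt T}\right)\ \text{ if }\sigma=\infty,\qquad\quad\min\left\{\frac{\lambda Bn}{T},\frac{\sigma B^2n^2}{T^2}\right\}\ \text{ if }T\le n^2.$$

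For example, SGD reaches the statistical accuracy, $\lambda B/\sqrt n$, with $O(n)$ queries. An $O(1/T)$-stable algorithm needs $\Theta(n^{3/2})$ queries for Lipschitz losses, and $\Theta(n^{5/4})$ when $\sigma=\Theta(\lambda/B)$.

### 4.2 Generalization for Every Order

Theorem 2 confines the outputs of all orders to a small neighborhood of one stable hypothesis. This gives the following bound, proven in Appendix A.7.

**Theorem 6.** *Under the assumptions of Theorem 2, let $n\ge2$ and $\delta\in(0,1)$. With probability at least $1-\delta$ over $S\sim\mathbb D^n$, restarted relay SGD satisfies, simultaneously for all sequences of permutations,*

$$|G(S,\theta)|\le\frac{2\epsilon\lambda^2}{\gamma}+C\left(\frac{\lambda^2\ln n\,\ln\frac e\delta}{\gamma n}+M\sqrt{\frac{\ln\frac e\delta}{n}}\right).$$

*The same bound therefore holds for every posterior on such sequences.*

With $\epsilon=1/\sqrt n$, we obtain optimization error $O(1/n)$ and generalization error $O(1/\sqrt n)$ after $O(\sqrt n)$ epochs, for any curriculum. The corresponding bounds for plain SGD in [9, 10] assume smoothness and grow with the divergence. Park et al. [17] covered all index sequences for SGD with a constant step size, but their strongly convex result also assumes smoothness. The factor $\ln n$ can be removed using the recent bound in [15].

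## 5 Discussion

On convex, Lipschitz losses, an adversarial order adds only $O(n/T)$ to the error of a suitably designed SGD, and $O(1/T)$ hyperparameter stability costs the same amount. Three questions remain open.

First, we know the optimal dependence on the divergence only for smooth losses. Second, London's generalization bounds also tolerate the weaker condition $\beta_\Theta\le\lambda B/\sqrt{nN}$. Under that condition, our results place the cost of error $\lambda B/\sqrt n$ on Lipschitz losses between $n^{5/4}$ and $n^{3/2}$ queries (take $\Gamma^2=T/n$ in Theorem 5), and we have not closed this gap. Third, we do not know whether the rate in Theorem 1 is attainable with $O(d)$ memory.

## References

[1] K. Ahn, P. Jain, Z. Ji, S. Kale, P. Netrapalli, and G. Shamir. Reproducibility in optimization: Theoretical framework and limits. In *Neural Information Processing Systems*, 2022.

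[2] O. Bousquet, Y. Klochkov, and N. Zhivotovskiy. Sharper bounds for uniformly stable algorithms. In *Conference on Learning Theory*, 2020.

[3] S. Boyd, N. Parikh, E. Chu, B. Peleato, and J. Eckstein. Distributed optimization and statistical learning via the alternating direction method of multipliers. *Foundations and Trends in Machine Learning*, 3(1), 2011.

[4] M. Donsker and S. Varadhan. Asymptotic evaluation of certain Markov process expectations for large time. *Communications on Pure and Applied Mathematics*, 28(1), 1975.

[5] B. He and X. Yuan. On the $O(1/n)$ convergence rate of the Douglas–Rachford alternating direction method. *SIAM Journal on Numerical Analysis*, 50(2), 2012.

[6] T. Koren, R. Livni, Y. Mansour, and U. Sherman. Benign underfitting of stochastic gradient descent. In *Neural Information Processing Systems*, 2022.

[7] G. Lan, S. Lee, and Y. Zhou. Communication-efficient algorithms for decentralized and stochastic optimization. *Mathematical Programming*, 180, 2020.

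[8] H. Lin, J. Mairal, and Z. Harchaoui. A universal catalyst for first-order optimization. In *Neural Information Processing Systems*, 2015.

[9] B. London. Generalization bounds for randomized learning with application to stochastic gradient descent. In *NIPS Workshop on Optimizing the Optimizers*, 2016.

[10] B. London. A PAC-Bayesian analysis of randomized learning with application to stochastic gradient descent. In *Neural Information Processing Systems*, 2017.

[11] C. McDiarmid. On the method of bounded differences. *Surveys in Combinatorics*, 141, 1989.

[12] R. Monteiro and B. Svaiter. An accelerated hybrid proximal extragradient method for convex optimization and its implications to second-order methods. *SIAM Journal on Optimization*, 23(2), 2013.

[13] A. Nedić and D. Bertsekas. Incremental subgradient methods for nondifferentiable optimization. *SIAM Journal on Optimization*, 12(1), 2001.

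[14] Y. Nesterov. Smooth minimization of non-smooth functions. *Mathematical Programming*, 103, 2005.

[15] T. Nguyen-Cung and B. T. Nguyen. Logarithmic-free moment and generalization bounds for uniformly stable algorithms. *CoRR*, abs/2608.09870, 2026.

[16] H. Ouyang, N. He, L. Tran, and A. Gray. Stochastic alternating direction method of multipliers. In *International Conference on Machine Learning*, 2013.

[17] S. Park, U. Şimşekli, and M. Erdogdu. Generalization bounds for stochastic gradient descent via localized $\varepsilon$-covers. In *Neural Information Processing Systems*, 2022.

[18] S. Shalev-Shwartz, O. Shamir, N. Srebro, and K. Sridharan. Learnability, stability and uniform convergence. *Journal of Machine Learning Research*, 11, 2010.

[19] B. Woodworth and N. Srebro. Tight complexity bounds for optimizing composite objectives. In *Neural Information Processing Systems*, 2016.

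[20] B. Woodworth and N. Srebro. Lower bound for randomized first order convex optimization. *CoRR*, abs/1709.03594, 2017.

[21] L. Xiao and T. Zhang. A proximal stochastic gradient method with progressive variance reduction. *SIAM Journal on Optimization*, 24(4), 2014.

[22] M. Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. In *International Conference on Machine Learning*, 2003.

## A Supplemental Material

### A.1 Proof of Theorem 1

We use the regret bound for projected gradient steps [22]. If $x_{t+1}=\Pi_{\mathcal X}(x_t-\eta g_t)$ for a closed convex set $\mathcal X$ and arbitrary vectors $g_t$, then every $x\in\mathcal X$ satisfies

$$\sum_t\langle g_t,x_t-x\rangle\le\frac{\|x_1-x\|^2}{2\eta}+\frac\eta2\sum_t\|g_t\|^2.\tag{5}$$

Fix $w\in\mathcal W$, and let $V\triangleq\sum_{k,i}\|w_{k,i}-c_k\|^2$. The $n$ blocks of $e_k$ sum to zero, and projection onto $\mathcal U$ is a rescaling. By induction, $\sum_iu_{k,i}=0$ for every $k$.

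Let $s_i\triangleq\nabla f_i(\bar w)$, let $\bar s$ be their average, and let $u^\star\triangleq(s_i-\bar s)_{i=1}^n$. The blocks of $u^\star$ sum to zero, and $\|u^\star\|^2\le n\lambda^2$, so $u^\star\in\mathcal U$. Each example appears once per epoch, so convexity gives

$$\sum_tf_{i_t}(w_t)\ge TF(\bar w)+\sum_{k,i}\langle s_i,w_{k,i}-\bar w\rangle=TF(\bar w)+\sum_k\langle u^\star,e_k\rangle.$$

The equality uses $\sum_t(w_t-\bar w)=0$ and $\sum_iu_i^\star=0$. Convexity also gives

$$\sum_tf_{i_t}(w_t)\le TF(w)+\sum_t\langle\nabla f_{i_t}(w_t),w_t-w\rangle.$$

Now substitute the definition of $p_t$, and note that $\sum_i\langle u_{k,i},w_{k,i}-w\rangle=\langle u_k,e_k\rangle$. We obtain

$$T\big(F(\bar w)-F(w)\big)\le\sum_t\langle p_t,w_t-w\rangle+\sum_k\langle e_k,u_k-u^\star\rangle-\mu\sum_{k,i}\langle w_{k,i}-c_k,w_{k,i}-w\rangle.\tag{6}$$

We bound the three sums in turn.

First, $\mu\|w_t-c_k\|\le2\lambda$ and $\sum_k\|u_k\|^2\le\lambda^2T$. Minkowski's inequality then gives $(\sum_t\|p_t\|^2)^{1/2}\le4\lambda\sqrt T$. By Equation 5,

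$$\sum_t\langle p_t,w_t-w\rangle\le\frac{r^2}{2\eta}+8\eta\lambda^2T=4\lambda r\sqrt T.\tag{7}$$

Second, the mean minimizes the sum of squared distances, so $\sum_k\|e_k\|^2\le V$. Equation 5 holds for all comparators at once, so it applies to $u^\star$ even though $u^\star$ depends on the run:

$$\sum_k\langle e_k,u_k-u^\star\rangle\le\frac{n\lambda^2}{2\mu}+\frac{\mu V}2=\frac{n\lambda r}2+\frac{\mu V}2.\tag{8}$$

Third, we have the identity

$$2\langle w_{k,i}-c_k,w_{k,i}-w\rangle=\|w_{k,i}-c_k\|^2+\|w_{k,i}-w\|^2-\|c_k-w\|^2.$$

By Jensen's inequality, $\sum_i\|w_{k,i}-w\|^2\ge n\|c_{k+1}-w\|^2$. Summing over $k$ and telescoping,

$$\mu\sum_{k,i}\langle w_{k,i}-c_k,w_{k,i}-w\rangle\ge\frac{\mu V}2-\frac{\mu n}2\|c_1-w\|^2\ge\frac{\mu V}2-\frac{n\lambda r}2.\tag{9}$$

When Equations 7 to 9 are substituted into Equation 6, the terms involving $V$ cancel. What remains is $4\lambda r\sqrt T+n\lambda r$. □

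### A.2 Proof of Theorem 2

For $w\in\mathcal H$, strong convexity gives $F(w)-F(\hat w_S)\ge\frac\gamma2\|w-\hat w_S\|^2$. It also gives $\gamma\|w-\hat w_S\|^2\le\langle\nabla F(w),w-\hat w_S\rangle$, so $\|w-\hat w_S\|\le\lambda/\gamma$.

Let $x_0\triangleq0$, $r_j\triangleq2^{-j}\lambda/\gamma$ and $J\triangleq\lceil\log_2(1/\epsilon)\rceil$. For $j=0,\dots,J-1$, obtain $x_{j+1}$ by running relay SGD from $x_j$, with radius $r_j$ and domain $\{w\in\mathcal H:\|w-x_j\|\le r_j\}$, for

$$K_j\triangleq16\cdot2^j+\lceil4096\cdot4^j/n\rceil$$

epochs. If $\|x_j-\hat w_S\|\le r_j$, then the domain contains $\hat w_S$, and Theorem 1 gives

$$F(x_{j+1})-F(\hat w_S)\le\lambda r_j\,\frac{2^{-j}}8=\frac{\gamma r_{j+1}^2}2.$$

Hence $\|x_{j+1}-\hat w_S\|\le r_{j+1}$. By induction, $x_J$ satisfies both claims. The number of queries is $n\sum_jK_j=O(n2^J+4^J)=O(n/\epsilon+1/\epsilon^2)$. □

### A.3 Proof of Theorem 3

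For $y\in\mathcal H$ and $1\le\kappa\le n$, let $\tau\triangleq\kappa/\sigma$. Define

$$P(w)\triangleq F(w)+\frac{\|w-y\|^2}{2\tau},$$

and let $p$ minimize $P$ on $\mathcal H$. The first lemma is a high-probability analysis of one stage of proximal SVRG [21].

**Lemma 1.** *Suppose we are given $s\in\mathcal H$ and $\Delta$ with $P(s)-P(p)\le\Delta$. For $\ell\ge400\kappa$, we can use $n+2\ell$ queries and $\ell$ uniform indices to find $s'\in\mathcal H$ such that $P(s')-P(p)\le\Delta/2$, except with probability $\exp(-\ell/(14400\kappa))$.*

*Proof.* If $\Delta=0$, return $s$. Otherwise, let $r^2\triangleq2\tau\Delta$ and $\mathcal W\triangleq\{w\in\mathcal H:\|w-s\|\le r\}$. This set contains $p$, by strong convexity. With $w_1\triangleq s$ and $\eta\triangleq1/(80\sigma)$, define

$$g_t\triangleq\nabla f_{i_t}(w_t)-\nabla f_{i_t}(s)+\nabla F(s),\qquad w_{t+1}\triangleq\mathop{\arg\min}_{w\in\mathcal W}\ \langle g_t,w\rangle+\frac{\|w-y\|^2}{2\tau}+\frac{\|w-w_t\|^2}{2\eta}.$$

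Return the average of $w_2,\dots,w_{\ell+1}$.

Write $\zeta_t\triangleq g_t-\nabla F(w_t)$ and $D_t\triangleq P(w_t)-P(p)$. Smoothness, convexity and the optimality of $w_{t+1}$ imply

$$D_{t+1}\le\frac{\|w_t-p\|^2-\|w_{t+1}-p\|^2}{2\eta}-\Big(\frac1{2\eta}-\frac\sigma2\Big)\|w_{t+1}-w_t\|^2-\langle\zeta_t,w_{t+1}-p\rangle.\tag{10}$$

Since $\frac1{2\eta}-\frac\sigma2\ge\frac1{4\eta}$, Young's inequality bounds the last two terms by

$$X_t\triangleq\eta\|\zeta_t\|^2-\langle\zeta_t,w_t-p\rangle.$$

For $w\in\mathcal H$, co-coercivity and the optimality of $p$ give

$$\frac1n\sum_i\|\nabla f_i(w)-\nabla f_i(p)\|^2\le2\sigma\big(F(w)-F(p)-\langle\nabla F(p),w-p\rangle\big)\le2\sigma\big(P(w)-P(p)\big).$$

Conditioned on the past, $\zeta_t$ therefore has mean zero and $\mathbb E\|\zeta_t\|^2\le4\sigma(D_t+\Delta)$. Also, $\|\zeta_t\|\le2\sigma r$, so $|X_t|\le3r\|\zeta_t\|\le12\kappa\Delta$. It follows that, conditionally,

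$$\mathbb E X_t\le\frac{D_t+\Delta}{20},\qquad\mathbb EX_t^2\le72\kappa\Delta(D_t+\Delta).$$

Let $\nu\triangleq1/(1440\kappa\Delta)$. Using $e^x\le1+x+x^2$ for $x\le1$, the conditional expectation of $e^{\nu X_t}$ is at most $e^{\nu(D_t+\Delta)/10}$. Apply Markov's inequality to the resulting supermartingale. Except with probability $e^{-\nu\ell\Delta/10}$, which is the probability claimed,

$$\sum_{t=1}^\ell X_t\le\frac1{10}\sum_{t=1}^\ell D_t+\frac{\ell\Delta}5.$$

Summing Equation 10, and using $D_1\le\Delta$ and $r^2/(2\eta)=80\kappa\Delta$, we get

$$\frac9{10}\sum_{t=2}^{\ell+1}D_t\le\Big(80\kappa+\frac1{10}+\frac\ell5\Big)\Delta\le\frac9{20}\ell\Delta.$$

Convexity of $P$ completes the proof. □

Call a pair $(x',\xi)$, with $x'\in\mathcal H$, *admissible* for $(y,\tau)$ if

$$F(w)\ge F(x')+\langle\xi,w-x'\rangle\ \text{ for all }w\in\mathcal H,\qquad\text{and}\qquad\|\tau\xi+x'-y\|\le\|x'-y\|.\tag{11}$$

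**Lemma 2.** *There is a procedure, making $O(n\ln^2n)$ queries, that either returns an admissible pair or reports failure. It fails with probability at most $e^{-n/\kappa}$, and never fails if $\kappa=1$.*

*Proof.* Define the proximal gradient map

$$\Psi(s)\triangleq\Pi_{\mathcal H}\left(\frac{\kappa(s-\nabla F(s)/\sigma)+y}{\kappa+1}\right).$$

It fixes $p$ and is $\frac\kappa{\kappa+1}$-Lipschitz. Given any $s\in\mathcal H$, set

$$x'\triangleq\Psi(s),\qquad\xi\triangleq\nabla F(x')-\nabla F(s)-\sigma(x'-s)-(x'-y)/\tau.$$

The optimality condition of the projection says that $\langle\xi-\nabla F(x'),w-x'\rangle\le0$ for $w\in\mathcal H$. The first condition in Equation 11 therefore always holds, and the procedure tests the second directly. Smoothness gives

$$\|\tau\xi+x'-y\|\le2\kappa\|x'-s\|\le4\kappa\|s-p\|,$$

while $\|x'-y\|\ge\|y-p\|-\|s-p\|$. So the test passes whenever $\|s-p\|\le\|y-p\|/(5\kappa)$.

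If $\kappa=1$, three applications of $\Psi$ to $y$ produce such an $s$. Otherwise, let $s_0\triangleq\Psi(y)$ and $\Delta_0\triangleq2\sigma\kappa^2\|y-s_0\|^2$. The contraction property gives $\|y-p\|\le2\kappa\|y-s_0\|$ and $\|y-s_0\|\le2\|y-p\|$. The derivation of Equation 10, with an exact gradient and $\eta=1/\sigma$, then gives

$$P(s_0)-P(p)\le\frac\sigma2\|y-p\|^2\le\Delta_0\le8\sigma\kappa^2\|y-p\|^2.$$

Apply Lemma 1 a total of $J\triangleq\lceil\log_2(400n^5)\rceil$ times, with $\ell\triangleq14400Jn$, halving $\Delta$ each time. All applications succeed, except with probability $Je^{-Jn/\kappa}\le e^{-n/\kappa}$. In that case, the final point satisfies

$$\|s-p\|^2\le2\tau2^{-J}\Delta_0\le\frac{\|y-p\|^2}{25\kappa^2}.\qquad\square$$

We can now describe the algorithm. It maintains $(A,x,v)$, all initially zero, and performs $K$ iterations. Each iteration tries the powers of two, $\kappa\le n$, in decreasing order. For each one, it finds $a>0$ with $a^2=\tau(A+a)$, sets $y\triangleq(Ax+av)/(A+a)$, and calls Lemma 2 with a separate block of indices. At the first success, it replaces $(A,x,v)$ by

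$$(A',x',v')\triangleq\big(A+a,\ x',\ \Pi_{\mathcal H}(v-a\xi)\big).$$

The output is the final $x$. The total number of queries is $O(Kn\ln^3n)$.

Let $w^\star$ minimize $F$ on $\mathcal H$. Following [12], consider the potential $A(F(x)-F(w^\star))+\frac12\|v-w^\star\|^2$. By Equation 11, one iteration changes it by at most

$$A\langle\xi,x'-x\rangle+a\langle\xi,x'-w^\star\rangle-a\langle\xi,v-w^\star\rangle+\frac{a^2}2\|\xi\|^2=\frac{A'}{2\tau}\Big(\|\tau\xi+x'-y\|^2-\|x'-y\|^2\Big)\le0.$$

Moreover, $\sqrt{A'}-\sqrt A\ge a/(2\sqrt{A'})=\sqrt\tau/2$. Let $\kappa_k$ be the value accepted in iteration $k$, and let $Y_k\triangleq n/\kappa_k\le n$. The initial potential is at most $B^2/2$. Hence, for every $\theta$, Jensen's inequality gives

$$E(S,\theta)\le\frac{2\sigma B^2}{n\big(\sum_kY_k^{-1/2}\big)^2}\le\frac{2\sigma B^2}{nK^3}\sum_kY_k.\tag{12}$$

If the largest $\kappa$ is accepted, then $Y_k<2$. Accepting any smaller $\kappa$ requires the attempt at $2\kappa$ to fail. Under $\mathbb P$, given the earlier iterations, this has probability at most $e^{-n/(2\kappa)}$. The conditional expectation of $e^{Y_k/4}$ is thus at most

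$$e^{1/2}+\sum_{j\ge1}e^{-2^j/4}<3.$$

The change of measure inequality [4] states that $\mathbb E_{\mathbb Q}[X]\le D_{\rm KL}(\mathbb Q\|\mathbb P)+\ln\mathbb E_{\mathbb P}[e^X]$. With $X=\sum_kY_k/4$, it gives

$$\mathbb E_{\mathbb Q}\sum_kY_k\le4D_{\rm KL}(\mathbb Q\|\mathbb P)+4K\ln3.$$

We also have $\sum_kY_k\le nK$. Substituting these two bounds into Equation 12 proves Equation 4. □

### A.4 Technical Lemma: A Chain with Hidden Links

We adapt the chain construction of Woodworth and Srebro [19]. Their deterministic adversary hides each link in the examples that the algorithm has not yet queried. We place the links at random, and bound from below the probability that they are hidden by chance.

Fix $4\le n\le T$ and an integer $1\le h\le n/4$. Define

$$m\triangleq\Big\lceil\frac T{\lfloor n/2\rfloor}\Big\rceil\le\frac{4T}n,\qquad k\triangleq2m,\qquad a\triangleq\frac B{\sqrt k},\qquad b\triangleq\frac a{8k},\qquad\Lambda\triangleq\min\Big\{\frac{8\lambda k}B,\frac\sigma4\Big\}.$$

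Let $\varphi$ be the convex function with $\varphi(0)=0$ and $\varphi'(x)=\min\{b,\max\{0,x-b\}\}$. An instance consists of orthonormal vectors, $v_1,\dots,v_k$, and sets, $H_1,\dots,H_k\subseteq\{1,\dots,n\}$, each of size $h$. With $y_0(w)\triangleq a$ and $y_l(w)\triangleq\langle v_l,w\rangle$, its losses are

$$f_i(w)\triangleq\Lambda\sum_{l\,:\,i\in H_l}\varphi\big(y_{l-1}(w)-y_l(w)\big).\tag{13}$$

These losses are convex and nonnegative. The coefficient of each $v_l$ in $\nabla f_i$ is a difference of two numbers in $[0,\Lambda b]$, so $\|\nabla f_i\|\le\Lambda b\sqrt k\le\lambda$. The map to successive differences has norm at most 2, so $f_i$ is $4\Lambda$-smooth, and hence $\sigma$-smooth. Every loss vanishes at $a\sum_lv_l\in\mathcal H$. Thus $\min F=0$, and the losses take values in $[0,2\lambda B]$.

Let

$$\alpha_0\triangleq\frac{\Lambda hab}{4n}=\frac hn\min\Big\{\frac{\lambda B}{4k},\frac{\sigma B^2}{128k^2}\Big\}\ge\frac hn\min\Big\{\frac{\lambda Bn}{32T},\frac{\sigma B^2n^2}{8192T^2}\Big\}.\tag{14}$$

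Every real $x$ satisfies $x\le2b+\varphi(x)/b$, and $F=\frac{\Lambda h}n\sum_l\varphi(y_{l-1}-y_l)$. Summing along the chain shows that, for all $w$ and $l$,

$$a-y_l(w)\le2kb+\frac{nF(w)}{\Lambda hb}=\frac a4\Big(1+\frac{F(w)}{\alpha_0}\Big).\tag{15}$$

**Lemma 3.** *Let $d\ge CT^4$. For any $T$-query algorithm and any prior, there is an instance for which the event*

$$\Omega\triangleq\big\{\theta:\ y_l(\mathcal A(S,\theta))\le a/4\ \text{ for all }l>m\big\}$$

*has $\mathbb P(\Omega)\ge8^{-hm}$.*

*Proof.* Draw the orthonormal vectors and the sets uniformly and independently, and draw $\theta\sim\mathbb P$. Assume that the algorithm makes exactly $T$ queries. Divide them into $m$ consecutive rounds of at most $\lfloor n/2\rfloor$ queries.

Consider an auxiliary run, in which the queries of round $j$ are answered using only the terms $l<j$ of Equation 13. In this run, the queries of round $j$ are functions of $\theta$, $v_1,\dots,v_{j-1}$ and $H_1,\dots,H_{j-1}$. We define two events for it.

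Let $\Omega_1$ be the event that, for each $j\le m$, no example queried in round $j$ belongs to $H_j$. Given $\theta$, the vectors and the earlier sets, $H_j$ avoids these examples with probability at least

$$\prod_{q=0}^{h-1}\frac{n/2-q}{n-q}\ge4^{-h}.$$

Hence $\Pr(\Omega_1)\ge4^{-hm}$.

Let $\Omega_2$ be the event that every query of round $j$ has $|y_l|\le b/2$ for all $l\ge j$, and that the output has $|y_l|\le b/2$ for all $l>m$. In each case, given the variables that determine the point, $v_l$ is uniform on the unit sphere of a subspace of dimension at least $d-k$. Concentration on the sphere and a union bound give

$$\Pr(\Omega_2^c)\le2k(T+1)\exp\Big(-\frac{(d-k)b^2}{8B^2}\Big)=2k(T+1)\exp\Big(-\frac{d-k}{512k^3}\Big).$$

Since $k\le2T$ and $hm\le T$, this is at most $4^{-hm}/2$ when $d\ge CT^4$.

On $\Omega_1\cap\Omega_2$, consider a query in round $j$. The queried example does not contain term $j$. Each term $l>j$ has argument at most $b$, so its value and gradient vanish. The auxiliary answer is therefore the true answer. By induction, the two runs coincide, and so $\theta\in\Omega$.

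This happens with probability at least $4^{-hm}/2\ge8^{-hm}$. By averaging, the same bound holds for some fixed instance. □

### A.5 Proof of Theorem 4

Take the instance from Lemma 3, and let $\mathbb Q$ be $\mathbb P$ conditioned on $\Omega$. Then

$$D_{\rm KL}(\mathbb Q\|\mathbb P)=\ln\frac1{\mathbb P(\Omega)}\le hm\ln8\le\frac{9hT}n.$$

For $\theta\in\Omega$, Equation 15 with $l=k$ gives $E(S,\theta)\ge2\alpha_0$. Equation 14 finishes the proof. □

### A.6 Proof of Theorem 5

Apply Lemma 3 with $h\triangleq\lfloor n/(136\Gamma^2)\rfloor\ge n/(272\Gamma^2)$. By Equation 14, it suffices to show that $E(S,\mathbb P)>\alpha_0$ on the resulting instance.

Suppose otherwise. By Equation 15, each $y_l(\mathcal A(S,\theta))$ then has expectation at least $a/2$ under $\mathbb P$. Consider the affine loss

$$L(w,z^\star)\triangleq\lambda B+\frac{\lambda}{\sqrt m}\sum_{l>m}y_l(w).$$

It is $\lambda$-Lipschitz and takes values in $[0,2\lambda B]$, so $z^\star\in\mathcal Z$. On $\Omega$, the variable $X(\theta)\triangleq L(\mathcal A(S,\theta),z^\star)$ lies below its mean by at least

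$$t\triangleq\frac{\lambda\sqrt m\,a}4=\frac{\lambda B}{4\sqrt2}.$$

Changing one coordinate of $\theta$ changes $X$ by at most $\beta\triangleq\Gamma\lambda B/\sqrt{NT}$. McDiarmid's inequality [11] therefore gives

$$\mathbb P(\Omega)\le\exp\Big(-\frac{2t^2}{N\beta^2}\Big)=\exp\Big(-\frac T{16\Gamma^2}\Big).$$

On the other hand, $hm\le T/(34\Gamma^2)$ and $\ln8<34/16$. Lemma 3 thus gives $\mathbb P(\Omega)>\exp(-T/(16\Gamma^2))$, a contradiction. □

### A.7 Proof of Theorem 6

Let $S$ and $S'$ differ in one example. Adding the strong convexity inequalities for their empirical risks gives

$$\gamma\|\hat w_S-\hat w_{S'}\|^2\le\frac{2\lambda}n\|\hat w_S-\hat w_{S'}\|.$$

Replacing one example therefore changes $L(\hat w_S,z)$ by at most $\beta_{\mathcal Z}\triangleq2\lambda^2/(\gamma n)$, for every $z$, as in [18].

Bousquet et al. [2] proved that any deterministic learning rule with this property, and with losses in $[0,M]$, has absolute generalization error at most

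$$C\left(\beta_{\mathcal Z}\ln n\,\ln\frac e\delta+M\sqrt{\frac{\ln\frac e\delta}{n}}\right)$$

with probability at least $1-\delta$. We apply this to $\hat w_S$, so the event in question does not involve $\theta$. By Theorem 2, for every $\theta$, both the risk and the empirical risk of $\mathcal A(S,\theta)$ are within $\epsilon\lambda^2/\gamma$ of those of $\hat w_S$. The claim follows from the triangle inequality. □
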